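# What Paid Triangles Identify without a Claim-Size Law: A Ranking Boundary in Loss Reserving

Claude

*Autonomous unpublished manuscript*

## Abstract

In a compound Poisson hierarchy with Gamma row frailties, cell shocks and claim sizes, Van Oirbeek (2026a) finds that free accident-year levels absorb the row dispersion and spare the cell dispersion. We determine how much of this survival can be guaranteed when the claims follow an arbitrary common positive law. Draw the non-empty cells without replacement, with probabilities proportional to their amounts. The law of the resulting ranking does not involve the claim sizes. At every triangle size, the minimax risk of the paid triangle over all claim-size laws equals that of the ranking, for every decision problem about the frequency parameters with compact action space and continuous loss.

This yields a sharp boundary for the cell dispersion under free levels. With a flat development pattern, or with two development years and an unknown pattern, no estimator is consistent uniformly over claim-size laws and levels. With a fixed number of at least three development years, uniform consistency holds on compact sets of non-flat patterns and cell variances, provided the levels are bounded away from zero and the frailty variance is bounded. No moment of the claim size is needed. We also give finite-sample limits on power and on reserve coverage.

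## 1 Introduction

A reserving model makes assumptions about how claims arrive and about how large they are, and a paid triangle records only their combined effect. An estimate of a frequency dispersion from paid amounts therefore leans on the assumed claim-size law. We ask what remains when that assumption is withdrawn.

Van Oirbeek (2026a) proves that, with one free level per accident year, the profile likelihood of the row dispersion is maximised only at homogeneity. The cell dispersion stays in the within-row residuals, and that paper concludes that the position of a dispersion in the hierarchy decides whether it is lost. These results concern Gamma claim sizes and two particular fits. Other estimators are left open, and the precision benchmark applies to second-moment equations only. General claim-size laws are allowed in the theory of Harnau and Nielsen (2018), but for over-dispersed Poisson cells with three moments and large means.

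Without a claim-size assumption, the position of a dispersion is no longer enough. The argument has three steps. A random ranking of the cells can be drawn from the amounts, and its law is free of the claim sizes. No procedure can guarantee more than this ranking delivers, and free levels can strip it down to the rankings within rows. A within-row ranking determines the pattern and the cell dispersion together exactly when the row has three cells whose development weights are not all equal.

Both tools behind the reduction are established. That a Laplace transform is a survival function is the basic identity of frailty modelling, used for compound Poisson laws by Aalen (1992) and with a random intensity by Moger and Aalen (2005). The use of Ramsey's theorem to force a rule to ignore magnitudes comes from Moran, Snir and Manber (1985) and Correa et al. (2019). To our knowledge, the resulting equivalence for compound sums and the boundary for the cell dispersion are new.

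Adapting the labels of Van Oirbeek (2026a), we distinguish three questions:

- **[P]** *population identification*: a law determines the parameter;
- **[U]** *uniform recovery*: what one procedure can guarantee for all claim-size laws at once;
- **[N]** *precision at practical size*: what can be guaranteed with ten accident years.

### 1.1 Contributions

1. *The reduction to a ranking.* Over all positive claim-size laws, the paid triangle and the ranking have the same minimax risk, for compact action spaces and continuous losses (Theorem 1). Finite mixtures of exponentials suffice for the lower bound. Under free levels no guarantee exceeds that of the within-row rankings (Corollary 3.1).
2. *Identification from three cells.* Under Gamma cell shocks, the law of the ranking of three or more cells determines the development pattern and the cell dispersion, unless the pattern is flat (Theorem 2).
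3. *The boundary for the cell dispersion.* For a fixed number of development years, levels bounded away from zero and bounded frailty variance, we compute the limiting minimax error on every compact parameter set (Theorem 3). It is zero when there are at least three development years and flat patterns are excluded. The error is then of parametric order when empty cells are sufficiently rare.
4. *Finite triangles and prediction.* We bound the power that can be guaranteed against a cell shock, even within the Gamma family (Proposition 6.2). We also find the minimax error of a two-column pattern on large portfolios without a cell shock (Proposition 6.4), and the highest coverage that a finite reserve bound can guarantee (Proposition 7.1).

Section 2 sets out the model and the ranking, Section 3 the reduction, Section 4 identification and Section 5 the boundary. Section 6 treats precision, Section 7 prediction and Section 8 the implications for reserving.

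## 2 A Ranking Representation of Paid Triangles

### 2.1 The hierarchy

We keep the frequency model of Van Oirbeek (2026a) and leave the claim sizes unrestricted.

**Definition 2.1 (Hierarchy with a general claim-size law).** For accident years $i=1,\dots,I$ and development years $j=1,\dots,J$, with $2\le J\le I$, let
$$
\begin{gathered}
U_i\sim\mathrm{Gamma}(\kappa_r,\kappa_r),\qquad \varepsilon_{ij}\sim\mathrm{Gamma}(\kappa_c,\kappa_c),\qquad \lambda_i=\mu_iU_i,\qquad \Lambda_{ij}=\lambda_i\varepsilon_{ij}w_j,\\
N_{ij}\mid\Lambda\sim\mathrm{Poisson}(\Lambda_{ij}),\qquad X_{ij}=\sum_{k=1}^{N_{ij}}Y_{ijk},\qquad Y_{ijk}\sim Q.
\end{gathered}
$$
The frailties $U_i$ and shocks $\varepsilon_{ij}$ are independent, and the counts are independent given $\Lambda$. The claim sizes are independent of each other and of everything else. The levels $\mu_i$ and weights $w_j$ are positive, $\sum_jw_j=1$, and $Q$ is any law on $(0,\infty)$. An infinite dispersion means that the corresponding multiplier equals one.

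**Notation.** The observed cells are $\mathcal D=\{(i,j):i+j\le I+1\}$, and $N$ is the number of claims in them. The first $n=I-J+1$ rows are fully developed. We work with the cell variance $\tau=1/\kappa_c\in[0,\infty)$ and write
$$
\theta=(w,\tau),\qquad \xi=(\mu,\kappa_r,\theta).
$$
The pattern is *flat* if all $w_j$ are equal. Total variation distance is written $\mathrm{TV}$ and takes values in $[0,1]$.

### 2.2 Clocks and rankings

Let $E_{ij}$ be independent standard exponential variables, independent of the hierarchy, and put
$$
T_{ij}=\frac{E_{ij}}{X_{ij}},\qquad \zeta_{ij}=\frac{E_{ij}}{\varepsilon_{ij}w_j},\qquad Z_{ij}=\frac{\zeta_{ij}}{\lambda_i},
$$
with $T_{ij}=\infty$ in an empty cell. The clocks $T_{ij}$ can be simulated from the data. The clocks $Z_{ij}$ are latent and do not involve $Q$. The function
$$
\phi(t)=1-\int e^{-ty}\,Q(dy)
$$
is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$.

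**Lemma 2.2 (Clocks).** Given $\Lambda$, the variables $\phi(T_{ij})$ are independent and distributed as $\min(Z_{ij},1)$.

*Proof.* The cells are conditionally independent, and for finite $t$,
$$
\mathbb P(T_{ij}>t\mid\Lambda)=\mathbb E[e^{-tX_{ij}}\mid\Lambda]=e^{-\Lambda_{ij}\phi(t)}.\qquad\square
$$

The clocks $T_{ij}$ thus follow a proportional hazards model (Cox, 1972) in which $Q$ affects only the baseline hazard.

**Definition 2.3 (Rankings).** The *ranking* $\Pi$ lists the non-empty observed cells in increasing order of $T_{ij}$. The *row ranking* $\sigma_i$ lists all observed cells of row $i$ in increasing order of $\zeta_{ij}$. The law of the row ranking of a fully developed row is denoted $p(\theta)$.

Given the triangle, $\Pi$ is a draw without replacement with probabilities proportional to the amounts. By Lemma 2.2 it has the law $P_\xi$ of the list of observed cells with $Z_{ij}<1$ in increasing order of $Z_{ij}$, whatever $Q$ is. The row rankings are independent, and their laws depend on $\theta$ alone. At $\tau=0$ they follow the model of Luce (1959) and Plackett (1975).

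**Scope.** Positivity of the claims and a common $Q$ across cells are both used in this representation. Recoveries, and claim sizes that change with development, are outside it.

## 3 What Any Procedure Can Guarantee

### 3.1 The reduction

A *procedure* is a measurable, possibly randomised, rule with actions in a compact metric space $\mathcal A$. This covers tests and estimators of bounded parameters. We use the theorem of Ramsey (1930): if the $r$-element subsets of an infinite set are given finitely many colours, some infinite subset has all its $r$-element subsets of one colour.

**Theorem 1 (The ranking boundary [U]).** Fix $I$ and $J$.

(i) Every procedure based on $\Pi$ can be run on the paid triangle, and the law of its action does not depend on $Q$.

(ii) For every procedure $\delta$ on the paid triangle there are a procedure $\delta^*$ based on $\Pi$ and a sequence of claim-size laws, each a finite mixture of exponentials, with the following property. For every $\xi$, the law of the action of $\delta$ converges weakly along the sequence to that of $\delta^*$.

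(iii) For every parameter set $\Xi$ and every loss $\ell(\xi,a)$ continuous in $a$,
$$
\inf_\delta\ \sup_{\xi\in\Xi}\ \sup_Q\ \mathbb E_{\xi,Q}\,\ell(\xi,\delta)\;=\;\inf_{\delta^*}\ \sup_{\xi\in\Xi}\ \mathbb E_\xi\,\ell(\xi,\delta^*),
$$
where $\delta^*$ ranges over the procedures based on $\Pi$.

*Proof.* Part (i) follows from Lemma 2.2, and (iii) from (i) and (ii).

For (ii), give the probability laws on $\mathcal A$ the metric
$$
d(\rho,\tilde\rho)=\sup_f\Bigl|\int f\,d\rho-\int f\,d\tilde\rho\Bigr|,
$$
the supremum being over 1-Lipschitz functions with values in $[0,1]$. It metrises weak convergence, makes the space of laws compact, is jointly convex and is bounded by $\mathrm{TV}$. Fix an integer $K\ge2$ and partition the space of laws into finitely many sets of diameter at most $1/K$.

*Step 1: the claim-size law.* Let $\pi=(c_1,\dots,c_r)$ be a list of distinct observed cells, and let $z_1>\dots>z_r$ belong to $\{K,K^2,\dots\}$. Form a random triangle with amount $z_sV_s$ in cell $c_s$ and zero elsewhere, the $V_s$ being independent standard exponentials. Let $\rho_\pi(z)$ be the law of the action of $\delta$ on this triangle. Colour $\{z_1,\dots,z_r\}$ by the part of the partition that contains $\rho_\pi(z)$.

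There are finitely many lists, and we apply Ramsey's theorem to each non-empty list in turn. This leaves an infinite set of powers of $K$, and laws $\rho^K_\pi$, such that
$$
d\bigl(\rho_\pi(z),\rho_\pi^K\bigr)\le1/K\tag{1}
$$
for every $\pi$ and every $z$ taken from that set. For the empty list, $\rho_\pi^K$ is the law of the action on the zero triangle. Choose $y_1>\dots>y_K$ in the set, and let $Q_K$ be the equal mixture of the exponential laws with means $y_1,\dots,y_K$.

*Step 2: a coupling.* Given $\Lambda$, run in each observed cell $c$ an independent Poisson process of rate $\Lambda_c$ on $(0,\infty)$. Its first point plays the role of $Z_c$, and its points in $(0,1)$ are the claims. A claim at $u$ has class $k=\lceil Ku\rceil$, and its size is $y_k$ times an independent standard exponential. This generates a triangle with parameters $(\xi,Q_K)$. The list $\pi$ of non-empty cells in order of their first points has law $P_\xi$.

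Given $N$, two claims share a class with probability at most $N^2/(2K)$. Condition on points whose classes are all distinct, and let $z_c$ be the mean size of the first claim in a non-empty cell $c$. These scales decrease strictly along $\pi$. Every other claim in cell $c$ has mean at most $z_c/K$, so
$$
X_c=z_c(V_c+B_c),\qquad B_c\ge0,\qquad \mathbb EB_c\le N_c/K,
$$
with $V_c$ standard exponential and independent of $B_c$.

A shift by $b\ge0$ moves the standard exponential law by $1-e^{-b}\le b$ in total variation. Deleting all the $B_c$ therefore moves the conditional law of the triangle by at most $N/K$, and leaves the triangle of Step 1. Using (1) and averaging over the points,
$$
d\Bigl(\text{law of the action of }\delta\text{ under }(\xi,Q_K),\ \sum_\pi P_\xi(\pi)\rho_\pi^K\Bigr)\le\frac{\mathbb E_\xi(N+1)^2}{K}.
$$

*Step 3: the limit.* The expectation on the right is finite, and neither $Q_K$ nor $\rho^K_\pi$ depends on $\xi$. Pass to a subsequence of $K$ along which every $\rho_\pi^K$ converges. Let $\delta^*$ draw its action from the corresponding limit when it sees $\pi$. $\square$

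The exponential factor in the claim size hides the smaller claims of a cell. Without it they could be read from the low-order digits of the total.

### 3.2 Free levels

**Corollary 3.1 (Reduction to row rankings [U]).** For every procedure $\delta$ there is a procedure $\delta^\circ$ based on $(\sigma_1,\dots,\sigma_I)$ such that
$$
\sup_{\mu_1,\dots,\mu_I\ge m}\ \sup_Q\ \mathbb E_{\xi,Q}\,\ell(\delta)\;\ge\;\mathbb E_\theta\,\ell(\delta^\circ)
$$
for all $\theta$, all $\kappa_r$, all $m>0$ and all continuous $\ell:\mathcal A\to\mathbb R$.

*Proof.* Take $\delta^*$ from Theorem 1, put $\mu_i=M^i$ and let $M\to\infty$. With probability tending to one, all $Z_{ij}$ are below one and every clock of row $i+1$ precedes every clock of row $i$. The ranking is then the concatenation of $\sigma_I,\dots,\sigma_1$. Let $\delta^\circ$ apply $\delta^*$ to that concatenation. $\square$

The right-hand side does not involve $\kappa_r$, so no test between two row dispersions can guarantee power above its size. In this worst-case sense, the boundary that Van Oirbeek (2026a, Theorem 1) proves for the profile likelihood holds for every procedure. Nor does the right-hand side involve $m$, so the bound persists on arbitrarily large portfolios.

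## 4 Population Identification from Rankings

We now determine what $p(\theta)$ says about $\theta$. Yellott (1977) showed that choices among three alternatives characterise the Luce model among independent random-utility models with a common error law, when the scale values range freely. A triangle has only one development pattern, so here a single unknown configuration of weights has to suffice.

Drop the row index. The $\zeta_j$ are independent, with
$$
\mathbb P(\zeta_j>t)=S_\tau(w_jt),\qquad S_\tau(t)=(1+\tau t)^{-1/\tau},\qquad S_0(t)=e^{-t}.
$$
Choose a reference cell $l$ and put $W_j=S_\tau(w_l\zeta_j)$. Then $W_l$ is uniform, and a larger $W_j$ means an earlier rank. With $r=w_j/w_l$, the distribution function of $W_j$ is
$$
G(u;r,\tau)=\{1+r(u^{-\tau}-1)\}^{-1/\tau},\qquad G(u;r,0)=u^r.\tag{2}
$$
Its density $g$ satisfies
$$
\frac{u\,g'(u)}{g(u)}=\frac{(1+\tau)(r-1)u^\tau}{1+(r-1)(1-u^\tau)}.\tag{3}
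$$

To justify the differentiations below, write $x=-\log u$. Then
$$
-\log G=x\,h(\tau x,r),\qquad h(z,r)=\int_0^1\frac{r\,ds}{r+(1-r)e^{-sz}}.
$$
The function $h$ lies between $1$ and $r$, and each of its derivatives is bounded on $z\ge0$, locally uniformly in $r$. Every derivative of $G$ in $(x,r,\tau)$ is therefore bounded by a polynomial in $x$ times $e^{-cx}$, locally uniformly in the parameters. Ranking probabilities are thus smooth, one-sidedly at $\tau=0$, and we may differentiate under the integral sign.

The probability that the reference cell precedes cell $j$ is
$$
b(r,\tau)=\int_0^1G(u;r,\tau)\,du.
$$
It falls from $1$ to $0$ as $r$ runs over $(0,\infty)$, has $\partial_rb<0$, and equals $1/2$ at $r=1$. Holding it fixed defines a smooth curve $r(\tau)$, $\tau\ge0$, on which $r-1$ has constant sign. We call this a *matching curve*.

**Lemma 4.1 (Spread along a matching curve).** Let $W_\tau$ have distribution function $G(\cdot\,;r(\tau),\tau)$ on a matching curve, and let $\psi$ be absolutely continuous and strictly convex on $[0,1]$. Then $\frac{d}{d\tau}\mathbb E\psi(W_\tau)$ is positive if $r>1$ and negative if $r<1$.

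*Proof.* Put $y=-\log G$. Eliminating $r$ from (2) gives
$$
\partial_xy=\Omega(x,y,\tau):=\frac{\int_0^ye^{-\tau s}\,ds}{\int_0^xe^{-\tau s}\,ds}.
$$
Let $\bar s(x)$ be the mean of the density proportional to $e^{-\tau s}$ on $(0,x)$. It is strictly increasing in $x$, and $\partial_\tau\log\Omega=\bar s(x)-\bar s(y)$. If $r>1$ then $y>x$, so $\partial_\tau\Omega<0$.

Let a dot denote the derivative along the curve. Then
$$
\partial_x\dot y=\dot y\,\partial_y\Omega+\partial_\tau\Omega,\qquad \dot G=-G\dot y.
$$
At every zero of $\dot G$ in $(0,1)$ it follows that $\partial_u\dot G=(G/u)\,\partial_\tau\Omega<0$. Hence $\dot G$ has at most one zero. Since $\int_0^1\dot G\,du=0$, there is a $u_0\in(0,1)$ such that $\dot G$ is positive to its left and negative to its right. Therefore
$$
\frac{d}{d\tau}\mathbb E\psi(W_\tau)=-\int_0^1\{\psi'(u)-c\}\,\dot G(u)\,du>0,
$$
where $c$ is any subgradient of $\psi$ at $u_0$. For $r<1$ all signs are reversed. $\square$

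**Theorem 2 (Identification from a row ranking [P]).**

(i) If $J=2$, then for every $\theta$ and every $\tilde\tau\ge0$ there is a pattern $\tilde w$, continuous in $\tilde\tau$, with $p(\tilde w,\tilde\tau)=p(\theta)$.

(ii) If $J\ge3$, then $p(\theta)=p(\tilde\theta)$ if and only if $\theta=\tilde\theta$ or both patterns are flat.

(iii) If $J\ge3$ and $\Theta$ is a compact parameter set with no flat pattern, there is a constant $C$ such that $|\theta-\tilde\theta|\le C\,\mathrm{TV}(p(\theta),p(\tilde\theta))$ on $\Theta$.

*Proof.* Part (i) is the existence of the matching curve.

A flat pattern gives the uniform ranking for every $\tau$. No other pattern does, since $b=1/2$ only at $r=1$. Suppose then that $w$ is not flat, and relabel three cells so that $w_1\ge w_2\ge w_3$ and $w_1>w_3$. Below, "first" and "last" refer to these three cells.

Take cell 2 as the reference and move $w_1/w_2$ and $w_3/w_2$ along their matching curves. Write $W^+_\tau$ and $W^-_\tau$ for the resulting independent variables of cells 1 and 3. Any parameter with the same ranking law has its two ratios on these curves. We show that the ranking law of the three cells is injective in $\tau$ along the curves, with non-zero derivative.

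*Two equal weights.* If $w_2=w_3$, then $\mathbb P(1\text{ first})=\mathbb E(W_\tau^+)^2$. If $w_1=w_2$, then $\mathbb P(3\text{ first})=\mathbb E(W_\tau^-)^2$. Lemma 4.1 settles both cases.

*Three distinct weights.* Let $k(u,v)=2u$ if $u>v$ and $k(u,v)=v$ otherwise, and define
$$
\Phi(s,t)=\mathbb E\,k(W_s^+,W_t^-),\qquad \Psi(s,t)=\mathbb E\,k(1-W_s^-,\,1-W_t^+).
$$
Integrating out the uniform variable of cell 2 gives
$$
\begin{aligned}
\Phi(\tau,\tau)&=1+\mathbb P(1\text{ first})-\mathbb P(2\text{ first}),\\
\Psi(\tau,\tau)&=1+\mathbb P(3\text{ last})-\mathbb P(2\text{ last}).
\end{aligned}
$$
For a variable $V$ with smooth density $f$ on $(0,1)$, the functions $\mathbb Ek(u,V)$ and $\mathbb Ek(V,v)$ are absolutely continuous on $[0,1]$, and
$$
\frac{d^2}{du^2}\mathbb Ek(u,V)=3f(u)+uf'(u),\qquad \frac{d^2}{dv^2}\mathbb Ek(V,v)=-vf'(v).\tag{4}
$$

By (3), the densities of $W_s^+$ and of $1-W_s^-$ have positive derivative. The second function in (4) is then strictly concave, and Lemma 4.1 gives
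$$
\partial_t\Phi>0,\qquad\partial_t\Psi<0\qquad\text{for all }s,t.
$$

For the density $g$ of $W_t^-$, the denominator in (3) is at least $u^t$, so $|ug'/g|<1+t$. The first function in (4) is therefore strictly convex when $t\le2$, and
$$
\partial_s\Phi>0\qquad\text{for all }s\text{ and }t\le2.
$$

For the density $g$ of $W_t^+$ with $t\ge1$, insert $1-u^t\ge tu^{t-1}(1-u)$ in (3). This gives $(1-u)g'/g<(1+t)/t\le2$. The first function in (4), with $V=1-W_t^+$, is again strictly convex, and
$$
\partial_s\Psi<0\qquad\text{for all }s\text{ and }t\ge1.
$$

Now take any two values $\tau<\tilde\tau$. If $\tau\le2$, then
$$
\Phi(\tau,\tau)<\Phi(\tilde\tau,\tau)<\Phi(\tilde\tau,\tilde\tau).
$$
If $\tau>2$, then $\Psi(\tau,\tau)>\Psi(\tilde\tau,\tilde\tau)$. In each case the derivative along the diagonal at $\tau$ is also non-zero. The ranking law thus determines $\tau$, and its pairwise probabilities then determine all the ratios of weights. This proves (ii).

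For (iii), consider a tangent vector in the kernel of the derivative of $p$. It leaves the pairwise probabilities fixed, so it is tangent to the matching curves. Its $\tau$-component vanishes by what was just proved, and its $w$-component vanishes because $\partial_rb<0$. The derivative is therefore injective on $\Theta$.

If (iii) failed, there would be convergent sequences $\theta_k\ne\tilde\theta_k$ with $\mathrm{TV}(p(\theta_k),p(\tilde\theta_k))=o(|\theta_k-\tilde\theta_k|)$. Their limits would agree by (ii), and a limit point of their normalised differences would be a unit vector in the kernel. $\square$

## 5 When the Cell Dispersion Survives Free Levels

### 5.1 Empty cells

Theorem 2 concerns complete row rankings, whereas a triangle ranks only its non-empty cells. Which cells are empty depends on the unknown levels and on the shocks themselves. The next lemma recovers $p(\theta)$ by continuing the law of the clocks analytically past the point at which they are censored.

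Fix $m>0$, $\kappa_0>0$ and a compact set $\Theta$ of parameters $(w,\tau)$ with positive weights. Let $\mathcal H$ consist of the finite mixtures of laws of $\mu U$, where $\mu\ge m$ and $U$ is a frailty with $\kappa_r\ge\kappa_0$. Markov's inequality for $e^{-\mu U/\epsilon}$ gives
$$
\sup_{H\in\mathcal H}H((0,\epsilon])\le e\Bigl(1+\frac{m}{\epsilon\kappa_0}\Bigr)^{-\kappa_0}\longrightarrow0\qquad(\epsilon\downarrow0).\tag{5}
$$

A triple $(\theta,H,Q)$, with $\theta\in\Theta$ and $H\in\mathcal H$, describes a fully developed row of intensity $\lambda\sim H$. The Laplace transform of that row is
$$
t\mapsto L(\phi(t_1),\dots,\phi(t_J)),\qquad L(x)=\int\prod_{j=1}^JS_\tau(\lambda w_jx_j)\,H(d\lambda),
$$
a continuous function on $[0,\infty]^J$. Let $q$ be the law of the list of the row's non-empty cells in clock order. The *distance* $\Delta$ between two triples is the supremum distance between their Laplace transforms plus the total variation distance between their laws $q$.

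**Lemma 5.1 (Stability under empty cells).** If the distance between $(\theta_k,H_k,Q_k)$ and $(\tilde\theta_k,\tilde H_k,\tilde Q_k)$ tends to zero, then $\mathrm{TV}(p(\theta_k),p(\tilde\theta_k))\to0$.

*Proof.* By passing to subsequences we may assume that $\theta_k\to\theta$ and $\tilde\theta_k\to\tilde\theta$, and that $H_k\to H$ and $\tilde H_k\to\tilde H$ weakly on $[0,\infty]$. It suffices to show that $p(\theta)=p(\tilde\theta)$. By (5) neither limit has mass at zero. Put $a=H((0,\infty))$ and $\tilde a=\tilde H((0,\infty))$, and assume by symmetry that $a\le\tilde a$.

For $x\ne0$ the integrand defining $L$ is jointly continuous in $(\lambda,x,\theta)$, with value zero at $\lambda=\infty$. Hence $L_k\to L$ and $\tilde L_k\to\tilde L$ uniformly on compact subsets of $[0,\infty)^J\setminus\{0\}$.

The map $\chi_k=\tilde\phi_k\circ\phi_k^{-1}$ is an increasing homeomorphism of $[0,1]$. Applying it coordinatewise, the hypothesis gives
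$$
\sup_{x\in[0,1]^J}\bigl|L_k(x)-\tilde L_k(\chi_k(x))\bigr|\to0.\tag{6}
$$
In particular $L(\mathbf1)=\tilde L(\mathbf1)$, where $\mathbf1=(1,\dots,1)$.

*Case $a=0$.* Then $\tilde L(\mathbf1)=0$, so $\tilde a=0$. Cell $j$ is empty with probability $L_k(e_j)$, where $e_j$ is the $j$th unit vector, and this tends to zero in both sequences. Thus $q_k\to p(\theta)$ and $\tilde q_k\to p(\tilde\theta)$, and the two limits agree by hypothesis.

*Case $a>0$.* The integrand defining $L$ is holomorphic and bounded by one when all $x_j$ have positive real part. So $L$ and $\tilde L$ are real-analytic on $(0,\infty)^J$. The functions $f(s)=L(s\mathbf1)$ and $\tilde f(s)=\tilde L(s\mathbf1)$ have negative derivative and map $(0,\infty)$ onto $(0,a)$ and $(0,\tilde a)$. Therefore
$$
\chi=\tilde f^{-1}\circ f
$$
is real-analytic and strictly increasing on the whole of $(0,\infty)$, and tends to infinity there.

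For $s\in(0,1]$, (6) gives $\tilde L_k(\chi_k(s)\mathbf1)\to\tilde f(\chi(s))$. The decreasing functions $s\mapsto\tilde L_k(s\mathbf1)$ converge pointwise to the strictly decreasing $\tilde f$, so $\chi_k(s)\to\chi(s)$. Using (6) again, for $x\in(0,1]^J$ and $s\in(0,1]$,
$$
L(x)=\tilde L(\chi(x)),\qquad L(se_1)=\tilde L(\chi(s)e_1).\tag{7}
$$

Let $s_0=\chi(0+)$. Both $L(s\mathbf1)$ and $L(se_1)$ tend to $a$ as $s\downarrow0$. If $s_0$ were positive, (7) would give $\tilde L(s_0\mathbf1)=\tilde L(s_0e_1)$, which is false because $\tilde a>0$ and $J\ge2$. Hence $s_0=0$, $a=\tilde a$, and $\chi$ is a bijection of $(0,\infty)$.

By analyticity the first identity in (7) holds on all of $(0,\infty)^J$. Now $L/a$ is the joint survival function of the uncensored clocks $(\zeta_j/\lambda)_j$, with $\lambda$ drawn from $H$ conditioned to be finite. The same is true of $\tilde L/a$ in the second model. The two vectors of clocks thus agree in law up to one increasing map applied to every coordinate. Such a map preserves their order, so $p(\theta)=p(\tilde\theta)$. $\square$

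### 5.2 The boundary

Let $\mathcal M$ be the class of models with $\theta\in\Theta$, all $\mu_i\ge m$, $\kappa_r\ge\kappa_0$ and arbitrary $Q$. The levels have no upper bound. Define
$$
\mathcal R_I=\inf_{\hat\tau}\ \sup_{\mathcal M}\ \mathbb E|\hat\tau-\tau|,\qquad
\omega(\Theta)=\max\{|\tau-\tilde\tau|:\ \theta,\tilde\theta\in\Theta,\ p(\theta)=p(\tilde\theta)\}.
$$

**Theorem 3 (The boundary for the cell dispersion [U]).** Fix $J$, $m$, $\kappa_0$ and the compact set $\Theta$.

(i) $\mathcal R_I\ge\omega(\Theta)/2$ for every $I$, and $\mathcal R_I\to\omega(\Theta)/2$ as $I\to\infty$.

(ii) The limit is positive if $\Theta$ contains the flat pattern with two values of $\tau$, or if $J=2$ and $\Theta$ has an interior point.

(iii) If $J\ge3$ and $\Theta$ contains no flat pattern, there is an estimator with $\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|\to0$. Throughout $\mathcal M$ it also satisfies
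$$
\mathbb E|\hat\theta-\theta|\le C\,(n^{-1/2}+\bar e),
$$
where $\bar e$ is the expected fraction of fully developed rows with at least two empty cells, and $C$ depends only on $J$ and $\Theta$.

*Proof.* *Lower bound.* Clipping an estimator to the smallest interval containing the values of $\tau$ on $\Theta$ does not increase its risk, so Corollary 3.1 applies. Suppose $p(\theta)=p(\tilde\theta)$. The ranking of a partly developed row is the restriction of a full row ranking, so $(\sigma_1,\dots,\sigma_I)$ has the same law under both parameters. The two risks of any estimator based on it add up to at least $|\tau-\tilde\tau|$. This proves the inequality in (i). Theorem 2 shows that $\omega(\Theta)>0$ in the cases listed in (ii).

*The estimator.* From the $n$ fully developed rows compute the empirical Laplace transform $n^{-1}\sum_i\exp(-\sum_jt_jX_{ij})$. Compute also the empirical law of the lists of non-empty cells in clock order. Their expectations are the Laplace transform and the law $q$ of the triple $(\theta,H,Q)$, where $H\in\mathcal H$ is the average of the laws of $\lambda_1,\dots,\lambda_n$.

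The empirical Laplace transform is the conditional expectation, given the triangle, of
$$
n^{-1}\sum_{i=1}^n\mathbb 1\{T_{ij}>t_j\text{ for all }j\}.
$$
For $n$ independent random vectors, identically distributed or not, the expected supremum over orthants of the centred empirical measure is at most $C_Jn^{-1/2}$. This is the Vapnik–Chervonenkis bound obtained by symmetrisation and chaining (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Jensen's inequality transfers it to the Laplace transform. The lists take finitely many values, so their empirical law obeys a bound of the same order.

The triples form a separable space under $\Delta$, since $C([0,\infty]^J)$ is separable. From a countable dense subset select the first triple whose distance to the empirical pair is within $n^{-1/2}$ of the infimum. Call its parameter $\hat\theta$, and let $\hat\Delta$ be its distance from the true triple. The triangle inequality gives
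$$
\sup_{\mathcal M}\mathbb E\hat\Delta\le Cn^{-1/2}.\tag{8}
$$

*Upper bound in (i).* Let $\eta_n$ be the supremum of $\mathrm{TV}(p(\theta),p(\tilde\theta))$ over pairs of triples at distance at most $n^{-1/4}$. Lemma 5.1 gives $\eta_n\to0$. By (8), the set
$$
\{\tilde\theta\in\Theta:\ \mathrm{TV}(p(\tilde\theta),p(\hat\theta))\le\eta_n\}
$$
contains the true parameter with probability at least $1-Cn^{-1/4}$. Estimate $\tau$ by the midpoint of its range over this set. On that event the error is at most
$$
\tfrac12\max\{|\tau_1-\tau_2|:\ \theta_1,\theta_2\in\Theta,\ \mathrm{TV}(p(\theta_1),p(\theta_2))\le2\eta_n\}.
$$
This tends to $\omega(\Theta)/2$ by compactness, and off the event the error is bounded.

*Part (iii).* Uniform consistency of $\hat\theta$ follows from the same event and Theorem 2(iii). For the rate, complete each list by appending the empty cells in column order. In terms of the clocks $Z_{ij}$, the result is the row ranking unless at least two cells are empty. Under the true triple the completed list is therefore within $\bar e$ of $p(\theta)$ in total variation.

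The probability of two or more empty cells is determined by $q$, so under the fitted triple it is at most $\bar e+\hat\Delta$. Hence
$$
\mathrm{TV}(p(\hat\theta),p(\theta))\le2\bar e+2\hat\Delta.
$$
Apply (8) and Theorem 2(iii). $\square$

If $\tau$ ranges over $[0,\bar\tau]$ and the flat pattern is allowed throughout, then $\mathcal R_I=\bar\tau/2$ for every $I$: ignoring the triangle is minimax. On the other side of the boundary, three columns suffice. Any three columns follow Definition 2.1 with rescaled levels, so part (iii) applies to them alone when their weights are not all equal. Empty cells in the tail of the triangle then do not enter $\bar e$.

## 6 Precision on Triangles of Ordinary Size

### 6.1 The cell shock

The clocks also limit inference within the Gamma claim-size family of Van Oirbeek (2026a).

**Lemma 6.1 (Small Gamma shape).** If $Q=\mathrm{Gamma}(\alpha,\gamma)$, the paid triangle is within $\alpha\,\mathbb EN$ in total variation of the triangle with entries $\gamma^{-1}(1-Z_{ij})_+^{1/\alpha}$.

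*Proof.* Use the Poisson processes of Theorem 1 and take $\gamma=1$. Given $N_c=k\ge1$, the variable $1-Z_c$ is the maximum of $k$ uniforms. Its $1/\alpha$ power has density $bx^{b-1}$ on $(0,1)$, where $b=k\alpha$.

For $b\le1$ we have $\Gamma(1+b)\le1$, so this density and the $\mathrm{Gamma}(b,1)$ density are both at least $bx^{b-1}(1-x)$ on $(0,1)$. That function has integral $1/(1+b)$, so the total variation distance is at most $b$. For $b>1$ the bound is trivial. Sum over the cells and average over the counts. $\square$

**Proposition 6.2 (Guaranteed power against a cell shock [N]).** Fix $\mu$, $w$, $\kappa_r$ and $0<\tau<1$. Suppose that, for every Gamma claim-size law, a test rejects

- with probability at most $a$ at cell variance $0$ and levels $(1-\tau)\mu$, and
- with probability at least $\beta>a$ at cell variance $\tau$ and levels $\mu$.

Then
$$
\beta\log\frac\beta a+(1-\beta)\log\frac{1-\beta}{1-a}\;\le\;|\mathcal D|\,\{-\log(1-\tau)-\tau\}.
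$$

*Proof.* Under both hypotheses the variables $\mu_iU_iw_jZ_{ij}$ are independent of each other and of the frailties. Under the alternative each has survival function $S_\tau$, with mean $1/(1-\tau)$ and differential entropy $1+\tau$. Under the null each is exponential with the same mean.

The Kullback–Leibler divergence of the first law from the second is $-\log(1-\tau)-\tau$. By data processing, the displayed inequality holds for every test based on the clocks. Apply Lemma 6.1 and let $\alpha\to0$. $\square$

On a $10\times10$ triangle, the guaranteed power of a $5\%$ test is thus below $0.64$, $0.29$ and $0.16$ at $\kappa_c=5$, $10$ and $20$. This holds at every claim volume, even with the pattern known and the levels anchored up to a common scale. The unfavourable shapes are those with $\alpha\,\mathbb EN$ small.

**Remark 6.3 (The three-column channel is weak).** Take $J=3$ and $\tau=0$. If the weights in ranked order are $(a,b,c)$ and $v=b/(b+c)$, the ranking has probability $av$. The scores of the log-weights, in the same order, are $u=(1-a,\ 1-b-v,\ v-1-c)$. The score of $\tau$ is the conditional mean of $\sum_j(E_j^2/2-E_j)$ given the ranking, which is
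$$
\tfrac12\{|u|^2+|w|^2+v^2+(1-v)^2\}-1.
$$
Take weights proportional to $(0.35,0.25,0.15)$, the first three in the calibration of Van Oirbeek (2026a). Summing over the six rankings gives this score a variance of $0.0621$, of which the pattern scores explain $0.0521$. The efficient information for $\tau$ is $0.010$ per row, corresponding to a standard error of about $10/\sqrt n$. We have not computed its ten-column analogue.

### 6.2 The development pattern

The reduction also gives exact constants.

**Proposition 6.4 (A two-column pattern [N]).** Let $J=2$ and $\tau=0$. Let $\mathcal V$ be the minimax mean squared error for $w_1\in(0,1)$, over all $\mu_i\ge m$, $\kappa_r\ge\kappa_0$ and $Q$. Then
$$
0\;\le\;\mathcal V-\frac1{4(1+\sqrt n)^2}\;\le\;n\Bigl(1+\frac m{\kappa_0}\Bigr)^{-\kappa_0}.
$$
With the convention $0/0=0$, the upper bound holds for
$$
\hat w_1=\frac1{n+\sqrt n}\Bigl(\frac{\sqrt n}2+\sum_{i=1}^n\frac{X_{i1}}{X_{i1}+X_{i2}}\Bigr).
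$$

*Proof.* The row rankings are $n$ Bernoulli trials with success probability $w_1$. With $B$ successes, the estimator $(B+\sqrt n/2)/(n+\sqrt n)$ is minimax and has constant risk $1/\{4(1+\sqrt n)^2\}$ (Hodges and Lehmann, 1950). Corollary 3.1 gives the lower bound.

Now let $B$ count the developed rows with $T_{i1}<T_{i2}$. By Lemma 2.2 its law differs from the binomial by at most the probability that some such row is empty. That probability is at most $n(1+m/\kappa_0)^{-\kappa_0}$, and the loss is at most one. Replacing $B$ by its conditional expectation given the triangle yields $\hat w_1$ and does not increase the risk. $\square$

With ten accident years, $n=9$, and the best guaranteed root mean squared error tends to $1/8$ as the portfolio grows.

### 6.3 The information map

Table 1 collects the results.

**Table 1.** Recovery under free levels, uniformly over claim-size laws, within the classes of Section 5.2.

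| Parameter and design | [P] from a row ranking | [U] | [N] |
|---|---|---|---|
| Row dispersion | no | no (Corollary 3.1) | no guarantee |
| Cell dispersion, flat pattern | no | no (Theorem 3) | no guarantee |
| Cell dispersion, $J=2$, pattern unknown | no | no (Theorem 3) | no guarantee |
| Cell dispersion and pattern, $J\ge3$, pattern not flat | yes (Theorem 2) | yes (Theorem 3) | weak for the dispersion (Section 6.1) |

## 7 What an Unknown Claim-Size Law Costs a Predictive

A reserve is an amount, so it cannot be predicted from a ranking alone. Let $R$ be the sum of the unobserved cells and $X_+$ the sum of the observed ones. Let $\Lambda_{\rm out}$ be the total intensity of the unobserved cells and $\Lambda_{\rm all}$ that of all cells. Define
$$
c(\xi)=\mathbb E\Bigl[\frac{\Lambda_{\rm out}}{\Lambda_{\rm all}}\bigl(1-e^{-\Lambda_{\rm all}}\bigr)\Bigr].
$$
The following is the reserving counterpart of the exchangeability limit on distribution-free prediction (Wilks, 1942).

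**Proposition 7.1 (The coverage ceiling [U, N]).** For every $\xi$,
$$
\sup_u\ \inf_Q\ \mathbb P_{\xi,Q}\{R\le u(X)\}=1-c(\xi),
$$
where $u$ ranges over the real-valued measurable functions of the observed triangle. The bounds $u=MX_+$ approach the supremum as $M\to\infty$.

*Proof.* Fix $u$ and $K$. Choose $0<y_1<\dots<y_K$ inductively, so that $y_k$ exceeds $u$ on each of the finitely many triangles that can be built from at most $K$ claims with sizes in $\{y_1,\dots,y_{k-1}\}$. Let $Q$ be uniform on the $K$ sizes.

Suppose there are between one and $K$ claims in all, their sizes are distinct, and the largest is outstanding. Then $R>u(X)$. Given $\Lambda$, each claim is outstanding with probability $\Lambda_{\rm out}/\Lambda_{\rm all}$, independently of the sizes. The probability of the event therefore tends to $c(\xi)$ as $K\to\infty$.

The same independence gives $\mathbb E[R/(R+X_+)]=c(\xi)$ for every $Q$, with $0/0=0$. By Markov's inequality,
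$$
\mathbb P(R>MX_+)\le(1+1/M)\,c(\xi).\qquad\square
$$

At the calibration of Van Oirbeek (2026a), $70.9$ of $379.6$ expected claims are outstanding. Without frailties or shocks the ceiling is therefore $81.3\%$, even when every frequency parameter is known. The misses it forces lie above the interval, so it does not explain the misses below the interval that the same paper reports on Schedule P.

## 8 Implications for Reserving

**What must be imported.** Any guarantee about the frequency parameters that is stronger than the ranking allows must restrict the claim sizes. So must any finite reserve bound whose guaranteed coverage exceeds $1-c(\xi)$. The restriction belongs in the record of imported quantities, next to the row dispersion.

**What need not be imported.** The law of $\Pi$ can be simulated from the frequency parameters alone. A test of a specified frequency model that is based on $\Pi$ has the same size for every claim-size law.

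**What the bounds do not say.** The negative results concern uniformity. The laws built in Theorem 1 depend on the procedure and on the triangle size, and they span a very wide range of amounts. They do not contradict population identification for a fixed law with finite variance, or good performance on moderate claim sizes. On the positive side, the estimator of Theorem 3 is an existence argument rather than a practical algorithm. When empty cells are common we prove its uniform consistency but no rate.

## 9 Conclusion

When nothing is assumed about the common law of positive claim sizes, a paid triangle guarantees exactly as much about its frequency parameters as one random ranking of its cells. Free levels can reduce that ranking to the rankings within rows, which carry no trace of the row dispersion. They identify the cell dispersion jointly with the pattern precisely when there are at least three development years and the pattern is not flat. In that case, within the classes of Section 5.2, the survival of the cell dispersion extends uniformly to every claim-size law. Otherwise no estimator can extend it that far.
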